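\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Optimal Feature Sampling for\\ Iterative Fisher Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
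Regularized Fisher discriminant analysis (RFDA) can be solved by an iteration in which every step inverts the regularized Gram matrix of only $s$ reweighted features. With ridge leverage score sampling, each step multiplies the error by about $(d_\lambda/s)^{1/2}$, where $d_\lambda$ is the effective degrees of freedom. Chowdhury, Yang and Drineas asked whether this sample size is optimal, and conjectured that redrawing the sample helps. We show that the best contraction factor is
\[
\min\bigl\{(d_\lambda/s)^{1/2},\ d_\lambda/s^{3/4}\bigr\}.
\]
It is attained on every data matrix, with no logarithmic or condition number factors, by drawing in each step a new sample whose features are chosen jointly and without the labels. Both ingredients are needed: the exponent of $s$ stays at $1/2$ if the iteration reuses one sample, however well chosen, or if its sketches are oblivious to the data. A lower bound for arbitrary solvers shows that no sketch chosen without the labels and described by $O(s)$ words improves on $3/4$. For $s\ll d_\lambda^2$ we also determine the error at a single test point, up to the square root of the word length. With $c$ classes, one step needs about $d_\lambda\min\{\varepsilon^{-2},\sqrt c/\varepsilon\}$ features.
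\end{abstract}

\section{Introduction}

Fisher discriminant analysis embeds labeled data in a space of low dimension where the classes are well separated. Let the rows of $A\in\R^{n\times d}$ be $n$ centered observations of $d$ features, divided into $c\ge2$ classes of sizes $n_1,\dots,n_c$. Let $\Omega\in\R^{n\times c}$ have entry $\Omega_{ij}=1/\sqrt{n_j}$ if observation $i$ is in class $j$, and $0$ otherwise. Its columns are orthonormal. For the regularized problem with parameter $\lambda>0$, Zhang et al.~\cite{ZDXJ10} showed that all distances in the discriminant space can be computed from
\[
G=A^\ts H^{-1}\Omega,\qquad H=AA^\ts+\lambda I_n .
\]
If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, the \emph{effective degrees of freedom} of the problem is
\[
d_\lambda=\sum_j\tau_j,\qquad \tau_j=\frac{\sigma_j^2}{\sigma_j^2+\lambda}.
\]

Chowdhury, Yang and Drineas~\cite{CYD} approximate $G$ by an iteration (Algorithm~\ref{alg}) that replaces $H$ with $ASS^\ts A^\ts+\lambda I_n$. When $S$ samples $O(\varepsilon^{-2}d_\lambda\ln d_\lambda)$ features by their ridge leverage scores~\cite{AM15,CMM17}, the output $\Gh$ after $t$ steps satisfies
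\begin{equation}\label{eq:old}
\|x^\ts(\Gh-G)\|_2\le\frac{\varepsilon^t}{\sqrt\lambda}\,\|VV^\ts x\|_2
\end{equation}
for all centered test points $x$. Here $VV^\ts$ is the projection onto the row space of $A$. They left open whether the sample size can be reduced or matched by a lower bound. They also conjectured that a new sample in every step gives provably better bounds.

\subsection{Our Contributions}

Throughout, $D\ge\max\{1,d_\lambda\}$ is an upper bound on the effective degrees of freedom, and
\begin{equation}\label{eq:rate}
r=\min\Bigl\{\sqrt{D/s},\ D/s^{3/4}\Bigr\}.
\end{equation}
We construct a distribution over samples of $s$ features for which Algorithm~\ref{alg}, run with independent draws, contracts the error by $O(r)$ per step (Theorem~\ref{thm:main}). Thus
\[
s=O\Bigl(\min\bigl\{D/\varepsilon^2,\ (D/\varepsilon)^{4/3}\bigr\}\Bigr)
\]
features per step give the factor $\varepsilon$. A reused sample needs $s$ of order $D/\varepsilon^2$, even if it is optimized with knowledge of the labels (Theorem~\ref{thm:reuse}). Redrawing therefore changes the exponent of $\varepsilon$ in the sample size, which is a strong form of the conjecture of~\cite{CYD}.

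Theorem~\ref{thm:lower} shows that the exponents in eqn.~\eqref{eq:rate} are optimal. It allows any sketch with a short description and any solver, linear or not, that makes as many products with $AA^\ts$ as Algorithm~\ref{alg} does. It also shows that oblivious sketches, including Gaussian ones, cannot improve on $s^{-1/2}$.

For $s\le D^2$ the factor $r$ is the familiar one, but there is a gain at each fixed test point. The error there is smaller by a factor $\min\{1,\sqrt{cD/s}\}$ (Theorem~\ref{thm:point}). This is nearly optimal for all Krylov methods preconditioned by feature samples (Theorem~\ref{thm:pointlower}).

The upper bounds follow from four structural conditions. Let
\[
Z=H^{-1/2}A,\qquad E=Z(SS^\ts-I_d)Z^\ts,\qquad \theta=2^{18}\sqrt{D/s},
\]
and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $ZZ^\ts$, with eigenvalues $\tau_1,\dots,\tau_n$. We call a random $S$ \emph{balanced} if, for all $k\ge1$, $v\in\R^n$, $R\in\R^{n\times k}$ and $\delta\in(0,1)$,
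\begin{gather}
\|E\|_2\le\theta\quad\text{always},\label{eq:c1}\\
\EE\,\|Ev\|_2^2\le\theta^2\,\|Z^\ts v\|_2^2,\label{eq:c2}\\
u_i^\ts Eu_j=0\quad\text{always, whenever }\tau_i\tau_j\ge40D^2/s,\label{eq:c3}\\
\PP\Bigl(\|v^\ts ER\|_2>\theta^2\sqrt{k+\ln(1/\delta)}\;\|v\|_2\|R\|_2\Bigr)\le\delta.\label{eq:c4}
\end{gather}
Eqn.~\eqref{eq:c1} is the condition of~\cite{CYD}, and its order cannot be improved. The reason is that a sample may have to couple directions with large $\tau_j$ to directions with small $\tau_j$, with strength $\sqrt{D/s}$. When the sample is reused, the next step carries this error back to where it came from. Eqn.~\eqref{eq:c3} forces the error out of the directions with large $\tau_j$, and by eqn.~\eqref{eq:c2} an independent sample does little in the others. The norm $(\sum_j\sqrt{\tau_j}\,\langle u_j,v\rangle^2)^{1/2}$ combines the two effects and yields the exponent $3/4$.

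\subsection{Prior Work}

Sketched RFDA with one step was studied by Ye et al.~\cite{YLCZ17}. The iteration of~\cite{CYD} comes from earlier work on ridge regression~\cite{CYDridge}. Kacham and Woodruff~\cite{KW22} ran it with fresh oblivious sketches, weakened the required embedding property, and proved lower bounds for one step with an oblivious sketch. The closest work is that of Ma, Li and Drineas~\cite{MLD26}. They prove that redrawing independent ridge leverage samples saves logarithmic factors, and they design sampling probabilities that depend on the residual. The worst-case contraction factors in all these papers decay like $s^{-1/2}$. For Gaussian sketches in least squares, Lacotte and Pilanci~\cite{LP19} found that redrawing is no faster than a fixed sketch with optimal momentum.

Deterministic selection satisfying eqn.~\eqref{eq:c1} is due to Batson, Spielman and Srivastava~\cite{BSS12} with the rank in place of $D$, and to Cohen, Nelson and Woodruff~\cite{CNW16} in general. Paul and Drineas~\cite{PD16} used such selection for ridge regression. Our sampler is a discrepancy walk in the line of~\cite{LM15,RR20}. We follow Lau, Wang and Zhou~\cite{LWZ24} in keeping linear constraints and in moving only in directions where a barrier grows slowly. We use a weighted barrier as in~\cite{CNW16}, and the unbiased two-point steps of~\cite{DT04,BDGL18}. Matching leading moments exactly is a familiar idea in survey sampling~\cite{DT04} and kernel quadrature~\cite{HOL22}.

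For graph Laplacians, about $n/\varepsilon$ edges, up to polylogarithmic factors, are known to preserve any one quadratic form~\cite{CGP18,LWZ24,JSSTZ24}. Eqn.~\eqref{eq:c4} is an analogue for general data, and our passage from $E$ to the inverse in Theorem~\ref{thm:point} is that of Jambulapati and Sidford~\cite{JS18}. Our lower bounds use Gaussian conditioning, as in~\cite{BHSW20}. They remove side information by running many instances at once, a standard device for lower bounds with preprocessing (see, e.g.,~\cite{CGLQ20}).

\subsection{Notations}

We write $\|\cdot\|_2$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,N\rangle=\tr(M^\ts N)$. A \emph{sample of $s$ features} is a matrix $S$ with columns $\sqrt{w_i}\,e_i$, for at most $s$ indices $i$ and weights $w_i>0$. Note that $\|Z\|_2\le1$ and $\|Z\|_F^2=d_\lambda$. The letters $C$ and $\kappa$ denote positive absolute constants, large and small respectively, which may change between occurrences. We have not optimized constants.

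\section{Iterative Approach}

Algorithm~\ref{alg} is the method of~\cite{CYD}, written so that the sketch may change between steps.

\begin{algorithm}[H]
\caption{Iterative RFDA with sketches $S_1,\dots,S_t$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $A$, $\Omega$, $\lambda>0$, sketches $S_1,\dots,S_t$;
\State $Y_0\gets 0_{n\times c}$;
\For{$j=1$ \textbf{to} $t$}
\State $Y_j\gets Y_{j-1}+(AS_jS_j^\ts A^\ts+\lambda I_n)^{-1}(\Omega-HY_{j-1})$;
\EndFor
\State \textbf{Output:} $\Gh=A^\ts Y_t$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $s\ge CD$. Given only $A$ and $\lambda$, a balanced sample of $s$ features can be drawn in polynomial time. If $S_1,\dots,S_t$ are independent and balanced, then Algorithm~\ref{alg} satisfies, for every $\Omega$,
\[
\bigl(\EE\,\|\Gh-G\|_F^2\bigr)^{1/2}\le\sqrt{c/\lambda}\;(Cr)^t .
\]
In particular, with probability at least $1-\delta$, for all $x\in\R^d$ at once,
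\[
\|x^\ts(\Gh-G)\|_2\le\sqrt{c/\delta}\;\frac{(Cr)^t}{\sqrt\lambda}\,\|VV^\ts x\|_2 .
\]
\end{theorem}

No single sample achieves this factor when $s\gg D^2$.

\begin{theorem}\label{thm:reuse}
Let $2\le D\le s$. There is an instance with two classes of equal size, $\lambda=1$ and $d_\lambda\le D$, and a unit vector $x$, with the following property. For every sample $S$ of $s$ features and every even $t$, Algorithm~\ref{alg} with $S_1=\dots=S_t=S$ has
\[
\|x^\ts(\Gh-G)\|_2\ge\frac25\Bigl(\frac{D}{20s}\Bigr)^{t/2}.
\]
\end{theorem}

\paragraph{Optimality.}
An \emph{$(s,L,t)$-algorithm} consists of a designer and a solver. They share a random seed and have unlimited computing power. The designer sees $A$ and $\lambda$, but not $\Omega$, and sends one of $2^L$ messages. The message and the seed determine a matrix $S\in\R^{d\times s}$, which need not be a sample. The solver receives the message, $\lambda$, $AS$ and $\Omega$. It may multiply $AA^\ts$ by $t-1$ adaptively chosen $n\times c$ matrices. It then chooses $\Yh\in\R^{n\times c}$, and the output is $\Gh=A^\ts\Yh$. Algorithm~\ref{alg} has this form, with $S=[S_1\ \cdots\ S_t]$. So do its variants with step sizes, momentum or conjugate gradients.

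\begin{theorem}\label{thm:lower}
Let $D\ge1$, $c\ge2$, $s,t\ge1$, $L\ge0$, and $b_0=D+t\sqrt L+t^2c$. For every $(s,L,t)$-algorithm there is an instance with $\lambda=1$, $d_\lambda\le D$, $d\le C(s+b_0)$, and $c$ classes of sizes within a factor two of each other, on which, with probability at least $1/2$,
\[
\|\Gh-G\|_F\ge\sqrt{\frac{cD}{b_0}}\;\biggl(\frac{\kappa D}{\sqrt{b_0(s+b_0)}}\biggr)^{t}.
\]
\end{theorem}

We spell out two cases, both with $D\le s$. First, suppose that $t$ samples of $s$ features are used, and that the index and weight of each feature fit in $\ell$ bits. This is a $(ts,\ell ts,t)$-algorithm. If $c\le D+\sqrt s$, then $b_0\le2t^2\sqrt\ell\,(D+\sqrt s)$ and $ts+b_0\le5t^2\sqrt\ell\,s$. Moreover, $r^2=D^2/(s\max\{D,\sqrt s\})$ and $D/\max\{D,\sqrt s\}\ge r^{2/3}$. Hence
\begin{equation}\label{eq:match}
\|\Gh-G\|_F\ge\sqrt c\;r^{\,t+1/3}\Bigl(\frac{\kappa}{t^2\sqrt\ell}\Bigr)^{t+1}.
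\end{equation}
For every fixed $t$, this matches Theorem~\ref{thm:main} up to powers of the word length and one third of an iteration. In particular, the exponent $3/4$ cannot be increased.

Second, $t$ oblivious sketches with $s$ columns each have $L=0$. If $t^2c\le D$, their error is at least $\sqrt c\,(\kappa D/(ts))^{t/2}$. For large $s$, selecting features is therefore polynomially more accurate than any oblivious projection of the same width.

\paragraph{A single test point.}
The next bounds are useful for $s\le D^2$. The second one concerns the squared distances used by a nearest neighbor classifier, with $x$ the difference of two points.

\begin{theorem}\label{thm:point}
Let $s\ge CD$, let $S_1,\dots,S_t$ be balanced, and let $S_t$ be independent of $(S_1,\dots,S_{t-1})$. For every $\Omega$ and every $x\in\R^d$, each of the following holds with probability at least $1-\delta$:
\begin{align*}
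\|x^\ts(\Gh-G)\|_2&\le\Bigl(\frac{CD}{s}\Bigr)^{t/2}\min\biggl\{1,\sqrt{\frac{(c+\ln(1/\delta))D}{s}}\biggr\}\frac{\|VV^\ts x\|_2}{\sqrt\lambda},\\
\bigl|\,\|x^\ts\Gh\|_2^2-\|x^\ts G\|_2^2\,\bigr|&\le\Bigl(\frac{CD}{s}\Bigr)^{(t+1)/2}\sqrt{1+\ln(1/\delta)}\;\frac{\|VV^\ts x\|_2^2}{\lambda}.
\end{align*}
\end{theorem}

Two draws suffice here, since the first $t-1$ samples may coincide. For constant $\delta$, a final error of $\varepsilon\|VV^\ts x\|_2/\sqrt\lambda$ thus takes $O(D\min\{\varepsilon^{-2/t},(c/\varepsilon^2)^{1/(t+1)}\})$ features in total.

For the converse, a \emph{sampled Krylov method} chooses samples $S_1,\dots,S_t$ from $A$ and $\lambda$ by any randomized rule, and forms the spaces
\[
\cK_0=\{0\},\qquad \cK_j=\cK_{j-1}+(AS_jS_j^\ts A^\ts+\lambda I_n)^{-1}\bigl(\range(\Omega)+H\cK_{j-1}\bigr).
\]
It outputs $\Gh=A^\ts\Yh$, where the columns of $\Yh$ lie in $\cK_t$. The choice of $\Yh$ may depend on everything except the test point.

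\begin{theorem}\label{thm:pointlower}
Let $\ell\ge1$, $1\le D\le s$ and $2^tt^2(c+\ell s/D)\le\kappa D$. Consider a sampled Krylov method that uses at most $s$ distinct features in all, with weights from a fixed set of $2^\ell$ numbers. There are an instance with $\lambda=1$, $d_\lambda\le D$, $d\le160s$, and $c$ classes of sizes within a factor two of each other, and a unit vector $x$, such that with probability at least $1/2$,
\[
\|x^\ts(\Gh-G)\|_2\ge\Bigl(\frac{\kappa D}{s}\Bigr)^{t/2}\min\biggl\{1,\sqrt{\frac{cD}{\ell s}}\biggr\}.
\]
\end{theorem}

\paragraph{Satisfying structural conditions \eqref{eq:c1}--\eqref{eq:c4}.}
The following lemma, proved in Appendix~\ref{app:sampling}, is the first assertion of Theorem~\ref{thm:main}. Running time is counted in exact arithmetic, with eigendecompositions as a primitive.

\begin{lemma}\label{lem:sampler}
If $\theta\le1/2$, then a balanced sample of $s$ features, with weights at most $d^3$, can be drawn in time polynomial in $n$ and $d$.
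\end{lemma}

The sampler is slower than one exact RFDA solve, so what it saves is sample size. The samples do not depend on the labels, and the same $S_1,\dots,S_t$ can serve many labelings.

Finite precision is harmless. Let $\eta=s^{-2t}$, round each weight down to a power of $1+\eta$, and replace weights below $\eta$ by zero. This changes $E$ by at most $3\eta$ in norm. By Lemma~\ref{lem:error} below, it changes $x^\ts\Gh$ by $O(t\eta)\|VV^\ts x\|_2/\sqrt\lambda$, which the constants in Theorems~\ref{thm:main} and~\ref{thm:point} absorb. Our method therefore falls under eqn.~\eqref{eq:match} and Theorem~\ref{thm:pointlower} with $\ell=O(t\ln s+\ln d)$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:point}}

Let $E_j=Z(S_jS_j^\ts-I_d)Z^\ts$ and $T_j=I-(I+E_j)^{-1}$. The first lemma restates the error recursion of~\cite{CYD}.

\begin{lemma}\label{lem:error}
For any sketches, $G-\Gh=Z^\ts T_t\cdots T_1H^{-1/2}\Omega$. If $\|E_j\|_2\le\theta\le1/2$, then
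\begin{equation}\label{eq:second}
\|T_j\|_2\le2\theta\qquad\text{and}\qquad\|(T_j-E_j)v\|_2\le2\theta\,\|E_jv\|_2\quad\text{for all }v .
\end{equation}
\end{lemma}

\begin{proof}
We have $AS_jS_j^\ts A^\ts+\lambda I=H^{1/2}(I+E_j)H^{1/2}$. Hence $I+E_j$ is invertible, and the update gives
\[
H^{-1/2}(\Omega-HY_j)=T_jH^{-1/2}(\Omega-HY_{j-1}).
\]
Now use $G-\Gh=Z^\ts H^{-1/2}(\Omega-HY_t)$. The bounds follow from $T_j=E_j(I+E_j)^{-1}$ and $T_j-E_j=-T_jE_j$.
\end{proof}

We measure progress in the seminorm
\[
\|v\|_*^2=\sum_j\sqrt{\tau_j}\,\langle u_j,v\rangle^2 .
\]
Since $0\le\tau_j\le1$, it satisfies $\|Z^\ts v\|_2\le\|v\|_*\le\|v\|_2$.

\begin{lemma}\label{lem:contract}
Let $S$ be balanced, $\theta\le1/2$, and $T=I-(I+E)^{-1}$. Then $\EE\|Tv\|_*^2\le(Cr)^2\|v\|_*^2$ for every fixed $v$.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{40}\,D/\sqrt s$ and $v_j=\langle u_j,v\rangle$. For $\alpha>0$, let $P_\alpha$ project onto the span of the $u_i$ with $\sqrt{\tau_i}>\alpha$, and let $Q_\alpha$ project onto the span of the $u_j$ with $\alpha\sqrt{\tau_j}<\eta$. If $\sqrt{\tau_i}>\alpha$ and $\alpha\sqrt{\tau_j}\ge\eta$, then $\tau_i\tau_j\ge\eta^2$. So eqn.~\eqref{eq:c3} gives $P_\alpha E=P_\alpha EQ_\alpha$. By eqn.~\eqref{eq:c2},
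\[
\EE\|P_\alpha Ev\|_2^2\le\EE\|EQ_\alpha v\|_2^2\le\theta^2\sum_{j:\ \alpha\sqrt{\tau_j}<\eta}\tau_jv_j^2 .
\]
We integrate over $\alpha$, using $\|y\|_*^2=\int_0^\infty\|P_\alpha y\|_2^2\,d\alpha$:
\[
\EE\|Ev\|_*^2\le\theta^2\sum_{j:\ \tau_j>0}\tau_jv_j^2\,\frac{\eta}{\sqrt{\tau_j}}=\theta^2\eta\,\|v\|_*^2 .
\]
Eqn.~\eqref{eq:c2} also gives $\EE\|Ev\|_*^2\le\EE\|Ev\|_2^2\le\theta^2\|v\|_*^2$. By eqn.~\eqref{eq:second}, therefore, $\EE\|(T-E)v\|_*^2\le4\theta^4\|v\|_*^2$. Altogether,
\[
\EE\|Tv\|_*^2\le\bigl(2\theta^2\min\{1,\eta\}+8\theta^4\bigr)\|v\|_*^2 .
\]
Finally, $\theta^2\le C\min\{1,\eta\}$, and $r^2=(D/s)\min\{1,D/\sqrt s\}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $v$ be a column of $H^{-1/2}\Omega$, so that $\|v\|_2^2\le1/\lambda$. The vector $T_{j-1}\cdots T_1v$ is independent of $T_j$. Applying Lemma~\ref{lem:contract} conditionally $t$ times gives
\[
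\EE\|Z^\ts T_t\cdots T_1v\|_2^2\le\EE\|T_t\cdots T_1v\|_*^2\le(Cr)^{2t}/\lambda .
\]
Sum over the $c$ columns and use Lemma~\ref{lem:error}. The second bound follows from Markov's inequality, because the columns of $\Gh-G$ lie in the row space of $A$.\qed

\paragraph{Proof of Theorem~\ref{thm:point}.}
Let $v=Zx$, $R=T_{t-1}\cdots T_1H^{-1/2}\Omega$ and $\nu=\|VV^\ts x\|_2/\sqrt\lambda$. By Lemma~\ref{lem:error},
\[
x^\ts(G-\Gh)=v^\ts T_tR,\qquad \|v\|_2\|R\|_2\le(2\theta)^{t-1}\nu .
\]
So $\|v^\ts T_tR\|_2\le(2\theta)^t\nu$ always. Now condition on $R$. Eqn.~\eqref{eq:c4} and $\|T_t-E_t\|_2\le2\theta^2$ show that, with probability at least $1-\delta$,
\[
\|v^\ts T_tR\|_2\le3\theta^2\sqrt{c+\ln(1/\delta)}\,(2\theta)^{t-1}\nu .
\]
These two bounds give the first claim. For the second,
\[
\bigl|\,\|x^\ts\Gh\|_2^2-\|x^\ts G\|_2^2\,\bigr|\le2\,|v^\ts T_tRG^\ts x|+\|v^\ts T_tR\|_2^2 .
\]
Bound the first term as above, with the single column $RG^\ts x$ in place of $R$, using $\|G^\ts x\|_2\le\nu$. The second term is at most $(2\theta)^{2t}\nu^2\le(2\theta)^{t+1}\nu^2$.\qed

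\section{Conclusion and Open Problems}

The accuracy of iterative RFDA with $s$ features per step changes character at $s\approx d_\lambda^2$. Below this point the contraction factor behind eqn.~\eqref{eq:old} is essentially optimal, although the error at a fixed test point can be made smaller. Above it, redrawn samples contract like $d_\lambda/s^{3/4}$.

Our bounds leave three gaps: the dependence on $t$ and $\ell$ in eqn.~\eqref{eq:match}, the third of an iteration there, and the factor $\sqrt\ell$ in Theorem~\ref{thm:pointlower}. Theorems~\ref{thm:lower} and~\ref{thm:pointlower} do not cover samples that depend on the labels, such as those of~\cite{MLD26}. Theorem~\ref{thm:reuse} concerns Algorithm~\ref{alg}, and we do not know whether conjugate gradients with one sample can reach the exponent $3/4$. For practical use, the main question is how fast a balanced sample can be drawn.

\appendix

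\section{Preliminary results}

We use two standard facts~\cite{DS01} about an $N\times k$ matrix $\Gamma$ with independent standard Gaussian entries, where $k\le N$. First,
\[
\sqrt N-\sqrt k\le\EE\,\sigma_{\min}(\Gamma)\le\EE\,\sigma_{\max}(\Gamma)\le\sqrt N+\sqrt k .
\]
Second, if $f$ is $1$-Lipschitz in the Frobenius norm, then $\PP(f(\Gamma)\le\EE f(\Gamma)-a)\le e^{-a^2/2}$ for $a>0$.

\begin{lemma}\label{lem:gauss}
If $k\le N/4$ and $q\ge1$ is an integer, then with probability at least $1-e^{-qN/32}$, fewer than $q$ singular values of $\Gamma$ are below $\sqrt N/4$.
\end{lemma}

\begin{proof}
We may assume $q\le k$. Let $f(\Gamma)$ be the Frobenius distance from $\Gamma$ to the matrices of rank at most $k-q$. It is $1$-Lipschitz and equals the Euclidean norm of the $q$ smallest singular values. Hence $\EE f\ge\sqrt{qN}/2$, while $f<\sqrt{qN}/4$ on the bad event.
\end{proof}

\begin{lemma}\label{lem:ball}
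If $M$ has $b$ rows and $x$ is uniform on the unit sphere of $\R^b$, then $\|x^\ts M\|_2\ge\|M\|_F/(200\sqrt b)$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Assume $\|M\|_F=1$, and write $x=\xi/\|\xi\|_2$ with $\xi$ standard Gaussian. For $a>0$,
\[
\EE\exp\bigl(-\|\xi^\ts M\|_2^2/(2a)\bigr)=\prod_i\bigl(1+\sigma_i(M)^2/a\bigr)^{-1/2}\le\sqrt a .
\]
So $\PP(\|\xi^\ts M\|_2^2\le a)\le\sqrt{ea}$, which is below $1/20$ for $a=1/2000$. Also $\PP(\|\xi\|_2^2>20b)\le1/20$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reuse}}

Let $d=2s$, $\alpha^2=(D-1)/d$, and
\[
X=\begin{pmatrix}\mathbf 1^\ts/\sqrt d\\ \alpha I_d\end{pmatrix}\in\R^{(d+1)\times d}.
\]
Then $\|X\|_F^2=D$, and $\|Xf\|_2\ge\alpha\|f\|_2$ for all $f$. The largest eigenvalue of $X^\ts X$ is $\mu=1+\alpha^2\in[1,3/2]$, with eigenvector $x=\mathbf 1/\sqrt d$. Let $v=Xx/\sqrt\mu$, so that $X^\ts v=\sqrt\mu\,x$.

Split $n=d+2$ observations into two equal classes. Let $J$ be an isometry from $\R^{d+1}$ onto $\mathbf 1^\perp\subset\R^n$ that maps $v$ to the vector with entries $\pm1/\sqrt n$ according to class. Put $A=JX$. This matrix is centered, $d_\lambda\le\|A\|_F^2=D$, and $J^\ts\Omega=vo^\ts$ for a unit vector $o\in\R^2$. Both $G$ and $\Gh$ are unchanged if $(A,\Omega)$ is replaced by $(X,vo^\ts)$, and we make this replacement.

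Now $H=XX^\ts+I$. Let $H_S=XSS^\ts X^\ts+I$, $T=I-H^{1/2}H_S^{-1}H^{1/2}$, and $y=H_S^{-1}Hv$. The equation $H_Sy=Hv$ reads
\[
v-y=X\bigl(SS^\ts X^\ts y-\sqrt\mu\,x\bigr).
\]
The vector $SS^\ts X^\ts y$ vanishes on at least half of the coordinates, so $\|v-y\|_2^2\ge\alpha^2/2$. Since $Hv=(1+\mu)v$, we have $Tv=(1+\mu)^{-1/2}H^{1/2}(v-y)$. As $H\succeq I$,
\[
\|Tv\|_2^2\ge\alpha^2/5\ge D/(20s).
\]
The matrix $T$ is symmetric and $t$ is even. Lemma~\ref{lem:error} and Jensen's inequality give
\[
x^\ts(G-\Gh)\,o=\frac{\sqrt\mu}{1+\mu}\,v^\ts T^tv\ge\frac25\,\|Tv\|_2^{\,t},
\]
which proves the theorem.\qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:pointlower}}

\subsection{Progress of a fixed strategy}

Let $q,\Lambda\ge1$ be integers, let $0<\gamma\le1$, and set
\[
g=80tq,\qquad b=8\Lambda g,\qquad m\ge16b\ \text{ even},\qquad \varrho=\frac{\gamma}{240}\sqrt{\frac bm}.
\]
Let $X\in\R^{b\times m}$ have independent $N(0,1/m)$ entries, and let $H_X=I+\gamma XX^\ts$. Call $X$ \emph{regular} if its singular values lie in $[1/2,3/2]$. This fails with probability at most $2e^{-m/32}<1/20$. If $X$ is regular, then $\|H_X\|_2\le4$.

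Fix $U\in\R^{b\times g}$ with orthonormal columns. A \emph{strategy} is a fixed matrix $S$ with $m$ rows and rank at most $m/2$, together with a rule that produces subspaces
\[
\{0\}=\cY_0\subseteq\cY_1\subseteq\dots\subseteq\cY_t\subseteq\R^b,\qquad\dim\cY_t\le\Lambda g .
\]
Each $\cY_j$ must be a measurable function of $XS$ and of the restriction of $H_X$ to $\cY_{j-1}$. Let $R_j\in\R^{b\times g}$ be the projection of $U$ onto $(H_X\cY_j)^\perp$. The strategy \emph{wins} if $X$ is regular and more than $2tq$ singular values of $R_t$ are below $\varrho^t$.

\begin{lemma}\label{lem:core}
Every strategy wins with probability at most $2t\,e^{-qb/64}$.
\end{lemma}

\begin{proof}
After rotating $\R^m$, write $X=[X'\ X'']$, where each part has $m/2$ columns and $X'$ determines $XS$. Let $\cT_j=X''^\ts\cY_j$. We first reveal $X'$. In round $j$ we reveal $X''^\ts$ on $\cY_j$, and then $X''$ on $\cT_j$. Let $\cF_j$ be the information revealed up to round $j$. It determines $H_X$ on $\cY_j$, and hence $\cY_{j+1}$. Each revealed quantity is a linear measurement of $X''$ chosen from earlier ones, and orthogonal components of an isotropic Gaussian are independent. So, given $\cF_j$, the part of $X''$ with rows in $\cY_j^\perp$ and columns in $\cT_j^\perp$ still has independent $N(0,1/m)$ entries.

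\emph{New directions produce new noise.} Condition on $\cF_{j-1}$. It determines the space
\[
\mathcal N=\range(U)+\cY_j+X'X'^\ts\cY_j+X''\cT_{j-1}.
\]
This space contains $H_X\cY_{j-1}$ and has dimension at most $g+3\Lambda g\le b/2$. Let the columns of $N$, $Y$ and $Q$ be orthonormal bases of $\mathcal N^\perp$, $\cY_j\cap\cY_{j-1}^\perp$ and $\cT_{j-1}^\perp$. Since $N^\ts X''$ vanishes on $\cT_{j-1}$,
\[
N^\ts H_XY=\gamma\,N^\ts X''X''^\ts Y=\gamma\,\Gamma_1\Gamma_2,\qquad\Gamma_1=N^\ts X''Q,\quad\Gamma_2=Q^\ts X''^\ts Y .
\]
The ranges of $N$ and $Y$ are orthogonal subspaces of $\cY_{j-1}^\perp$. So $\Gamma_1$ and $\Gamma_2$ are independent, with independent $N(0,1/m)$ entries. The matrix $\Gamma_1$ has at least $b/2$ rows, and $\Gamma_2$ has at least $m/4$ rows and at most $b/8$ columns.

Apply Lemma~\ref{lem:gauss} to $\Gamma_2$, and then to the restriction of $\Gamma_1$ to $\range(\Gamma_2)$. With probability at least $1-2e^{-qb/64}$, the first has fewer than $q$ singular values below $1/8$, and the second has fewer than $q$ below $\sqrt{b/m}/6$. In that case $N^\ts H_XY$ has at most $2q$ singular values below $\gamma\sqrt{b/m}/48=5\varrho$. Assume that this happens in all $t$ rounds and that $X$ is regular.

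\emph{Noise limits progress.} We show by induction that at most $2jq$ singular values of $R_j$ are below $\varrho^j$. This holds for $R_0=U$. In round $j$, let $P$ project onto the right singular vectors of $N^\ts H_XY$ with singular value at least $5\varrho$. Put $\cY'=\cY_{j-1}+\range(Y(I-P))$, and let $R'$ be the projection of $U$ onto $(H_X\cY')^\perp$. Then $R'-R_{j-1}$ has rank at most $2q$, so at most $2jq$ singular values of $R'$ are below $\varrho^{j-1}$.

For $f\in\R^g$, write $R_jf=Uf-H_Xy-H_XYz$ with $y\in\cY_{j-1}$. Multiplication by $N^\ts$ removes the first two terms, so $\|R_jf\|_2\ge5\varrho\|Pz\|_2$. Since $y+Y(I-P)z\in\cY'$ and $5\varrho\le1$,
\[
\|R'f\|_2\le\|R_jf\|_2+\|H_XYPz\|_2\le\Bigl(1+\frac4{5\varrho}\Bigr)\|R_jf\|_2\le\frac1\varrho\|R_jf\|_2 .
\]
This completes the induction, and so the strategy does not win.
\end{proof}

\subsection{The hard instances}

Let $q$ be a multiple of $c-1$, and let $k\ge1$ be a number of blocks. We need $kb/(c-1)$ labelings of the same observations. Choose a prime $p\in[c,2c]$, partition $\mathbb F_p$ into $c$ parts of size one or two, and index the observations by $\mathbb F_p^h$. A nonzero linear form labels each observation by the part that contains its value. Take $h$ large enough that there are $kb/(c-1)$ pairwise nonproportional forms.

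Let $\Omega_a$ be the membership matrix of labeling $a$, and let the $c-1$ columns of $J_a$ be an orthonormal basis of $\range(\Omega_a)\cap\mathbf 1^\perp$. Nonproportional forms take independent values at a uniformly random observation. Therefore $J=[J_1\ J_2\ \cdots]$ has $kb$ orthonormal columns, and $J_{a'}^\ts\Omega_a=0$ for $a'\ne a$. The matrix $O_a=J_a^\ts\Omega_a$ has orthonormal rows. With independent copies $X_1,\dots,X_k$ of $X$, define the centered matrix
\[
A=\sqrt\gamma\,J\diag(X_1,\dots,X_k),\qquad\lambda=1 .
\]

Each labeling corresponds to $c-1$ coordinates of one block. We group the labelings of a block into \emph{batches} of $g/(c-1)$. For a batch, we take $U$ to consist of its $g$ coordinate vectors, and we write $U_a$ for the columns that belong to labeling $a$. The \emph{block component} of a matrix $Y$ with $n$ rows consists of the $b$ rows of $J^\ts Y$ in that block.

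\begin{lemma}\label{lem:batch}
Fix a regular block $X$, a batch in it, and a strategy that does not win. At least $19/20$ of the labelings in the batch have the following property. If the columns of the block component of $\Yh$ lie in $\cY_t$, then the rows $M$ of $A^\ts\Yh-G$ indexed by the features of the block satisfy
\[
\|M\|_F\ge\sqrt{\gamma c}\,\varrho^t/16 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the block component. For labeling $a$,
\[
M=\sqrt\gamma\,X^\ts H_X^{-1}(H_XY-U_aO_a).
\]
All $b$ singular values of $X^\ts H_X^{-1}$ are at least $1/8$. Projecting $H_XY-U_aO_a$ onto $(H_X\cY_t)^\perp$ gives $\|M\|_F\ge\sqrt\gamma\,\|R_tF_a\|_F/8$, where $F_a=U^\ts U_a$.

Let $P$ project onto the right singular vectors of $R_t$ with singular value below $\varrho^t$. Then $\sum_a\|PF_a\|_F^2=\tr P\le2tq=g/40$. Hence $\|PF_a\|_F^2\le(c-1)/2$ for at least $19/20$ of the labelings. For these, $\|R_tF_a\|_F^2\ge\varrho^{2t}(c-1)/2\ge\varrho^{2t}c/4$.
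\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take one block and $\Lambda=2t$. Let $q$ be the least multiple of $c-1$ that is at least $b_0/t^2$. Since $b_0/t^2\ge c$, we have $1280b_0\le b\le2560b_0$. Set $m=16(s+b)$ and $\gamma=D/(3b)$. If $X$ is regular, then $d_\lambda\le\gamma\|X\|_F^2\le D$.

Fix a batch and the seed. Each possible message defines a strategy, as follows. Run the solver with that message on all labelings of the batch in parallel, and count its output $\Yh$ as a $t$-th query. Let $\cY_j$ be spanned by the block components of all queries up to round $j$. This is a strategy, because $AS=\sqrt\gamma JXS$, $AA^\ts Y=J(H_X-I)J^\ts Y$, and $\dim\cY_t\le tcg/(c-1)\le\Lambda g$.

We have $qb/64=20t^2q^2\ge20b_0^2/t^2\ge20(L+t^2)$. By Lemma~\ref{lem:core} and a union bound, the probability that any of the $2^L$ strategies wins is below $1/20$. Now choose the labeling uniformly from the batch. It is independent of $X$, the seed and the message. By Lemma~\ref{lem:batch}, with probability at least $17/20$, the matrix $X$ is regular and
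\[
\|\Gh-G\|_F\ge\frac1{16}\sqrt{\frac{cD}{3b}}\,\Bigl(\frac{D}{720\sqrt{bm}}\Bigr)^t .
\]
By averaging, some regular $X$ and some labeling give this bound with probability at least $1/2$ over the seed. Substituting the bounds on $b$ and $m$ proves the theorem.\qed

\paragraph{Proof of Theorem~\ref{thm:pointlower}.}
Take $\gamma=1$ and $\Lambda=2^t$. Let $q$ be the least multiple of $c-1$ that is at least $2^{15}\ell ts/D$. By hypothesis,
\[
b\le C\,2^tt^2(c+\ell s/D)\le D .
\]
Use $k=\lfloor D/b\rfloor\ge D/(2b)$ blocks, with $m=80b\lceil s/D\rceil\le160bs/D$. Then $d_\lambda\le kb\le D$ and $d=km\le160s$. Choose a block, a batch in it, and a labeling in that batch, all uniformly. Choose $x$ uniformly from the unit sphere of the row space of the block.

The samples are independent of these choices, and $km\ge40s$. So, except with probability $1/20$, they use at most $m/2$ features of the block. Any diagonal weight matrices $W_1,\dots,W_t$ on the block that use at most $m/2$ features define the strategy
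\[
\cY_j=\cY_{j-1}+(XW_jX^\ts+I)^{-1}\bigl(\range(U)+H_X\cY_{j-1}\bigr),
\]
which has $\dim\cY_t\le(2^t-1)g$. Sampling preserves the block structure of the Gram matrix. Hence, for the weights that the method chose, the block component of $\cK_j$ lies in $\cY_j$ for every labeling in the batch.

There are at most $(2^\ell+1)^{tm}\le\exp(320\ell tbs/D)$ such strategies, while $qb/64\ge512\ell tbs/D$. By Lemma~\ref{lem:core}, the probability that any of them wins is below $1/20$. We exclude three more events: that the block is not regular ($1/20$), that the labeling is exceptional in Lemma~\ref{lem:batch} ($1/20$), and that $x$ is exceptional in Lemma~\ref{lem:ball} ($1/10$). The last lemma applies because the columns of $M$ lie in the $b$-dimensional row space of the block. With probability at least $7/10$,
\[
\|x^\ts(\Gh-G)\|_2\ge\frac{\varrho^t}{3200}\sqrt{\frac cb}.
\]
Here $\varrho\ge\kappa\sqrt{D/s}$ and $c/b\ge\kappa^t\min\{1,cD/(\ell s)\}$. Averaging fixes $A$, the labeling and $x$.\qed

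\section{The sampling construction}\label{app:sampling}

We remove a quarter of the remaining features at a time. For vectors $v_1,\dots,v_m$ and $y\in\R^m$, write $\Delta(y)=\sum_iy_iv_iv_i^\ts$ and $B=\sum_iv_iv_i^\ts$.

\begin{lemma}\label{lem:walk}
Let $m\ge160$, $B\preceq2I$ and $\tr B\le D$, and let $\cL_0\subseteq\R^m$ be a subspace of codimension at most $m/40$. In time polynomial in $m$, $n$ and $D$, one can draw $\chi\in[-1,1]^m\cap\cL_0$ with $\EE\chi=0$ and the following properties. With probability one, more than $m/4$ entries of $\chi$ equal $-1$, $\tr\Delta(\chi)=0$, and $\|\Delta(\chi)\|_2\le2^{15}\sqrt{D/m}$. For every vector $v$ and every matrix $M$,
\[
\EE\|\Delta(\chi)v\|_2^2\le\frac{800D}{m}\,v^\ts Bv,\qquad
\EE\,e^{\langle M,\Delta(\chi)\rangle}\le\exp\Bigl(\frac{16000D^2}{m^2}\|M\|_F^2\Bigr).
\]
\end{lemma}

\begin{proof}
For $\beta>\|\Delta(\chi)\|_2$, define the barrier
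\[
\phi(\beta,\chi)=\sum_{\sigma=\pm1}\tr\bigl(B(\beta I-\sigma\Delta(\chi))^{-1}\bigr).
\]
Let $\Phi=2\sqrt{Dm}$, $h_0=1/(2\Phi)$ and $\zeta=6400\Phi h_0^2/m^2$. We start at $\chi=0$ and $\beta=\sqrt{D/m}$, and maintain $\|\Delta(\chi)\|_2<\beta$ and $\phi(\beta,\chi)\le\Phi$. We repeat the following step as long as at least $m/4$ entries have $|\chi_i|<1$.

\emph{Choosing a subspace.} Put $\beta'=\beta+\zeta$, $R_\sigma=(\beta'I-\sigma\Delta(\chi))^{-1}$, and $\psi=\sum_\sigma\tr(BR_\sigma^2)$. Convexity in $\beta$ gives
\begin{equation}\label{eq:shift}
\phi(\beta',\chi)\le\Phi-\zeta\psi .
\end{equation}
The numbers $a_i=\sum_\sigma v_i^\ts R_\sigma v_i$ sum to $\phi(\beta',\chi)\le\Phi$. So the set
\[
\cI=\bigl\{i:\ |\chi_i|<1,\ \|v_i\|_2^2\le40D/m,\ a_i\le40\Phi/m\bigr\}
\]
has at least $m/4-2m/40=m/5$ elements. On $\R^{\cI}$, consider the positive semidefinite forms
\[
q_1(y)=\|\Delta(y)\|_F^2,\qquad q_2(y)=\sum_\sigma\tr\bigl(BR_\sigma\Delta(y)R_\sigma\Delta(y)R_\sigma\bigr).
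\]
The trace of $q_1$ is $\sum_{i\in\cI}\|v_i\|_2^4\le40D^2/m$. The trace of $q_2$ is
\[
\sum_{i\in\cI}\sum_\sigma(v_i^\ts R_\sigma v_i)(v_i^\ts R_\sigma BR_\sigma v_i)\le\frac{40\Phi}m\sum_\sigma\tr(BR_\sigma BR_\sigma)\le\frac{80\Phi\psi}m .
\]
Each form has at most $m/40$ eigenvalues above $40/m$ times its trace. Let $\cL$ consist of the $y\in\R^{\cI}\cap\cL_0$ that are orthogonal to the corresponding eigenvectors and satisfy
\[
\sum_iy_i=0,\qquad\tr\Delta(y)=0,\qquad\langle\chi,y\rangle=0,\qquad\sum_\sigma\sigma\tr\bigl(BR_\sigma\Delta(y)R_\sigma\bigr)=0 .
\]
Then $k=\dim\cL\ge m/5-3m/40-4\ge m/10$, and every unit vector $y\in\cL$ satisfies
\begin{equation}\label{eq:forms}
q_1(y)\le1600D^2/m^2,\qquad q_2(y)\le3200\Phi\psi/m^2 .
\end{equation}

\emph{Taking a step.} Let $f_1,\dots,f_k$ be an orthonormal basis of $\cL$, and let $y=k^{-1/2}\sum_j\pm f_j$ with independent uniform signs. Let $h_\pm$ be the largest numbers in $(0,h_0]$ with $\chi\pm h_\pm y\in[-1,1]^m$. Take $h=h_+$ with probability $h_-/(h_++h_-)$, and $h=-h_-$ otherwise. Thus $\EE[h\mid y]=0$. Replace $(\beta,\chi)$ by $(\beta',\chi+hy)$.

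\emph{The barrier.} The matrix $K_\sigma=\sigma hR_\sigma^{1/2}\Delta(y)R_\sigma^{1/2}$ has norm at most $h_0\sum_ia_i\le1/2$. Hence
\[
\beta'I-\sigma\Delta(\chi+hy)=R_\sigma^{-1/2}(I-K_\sigma)R_\sigma^{-1/2}\succ0,
\]
and $(I-K_\sigma)^{-1}\preceq I+K_\sigma+2K_\sigma^2$. The linear terms cancel by the last constraint on $y$. Eqns.~\eqref{eq:shift} and~\eqref{eq:forms} now give
\[
\phi(\beta',\chi+hy)\le\phi(\beta',\chi)+2h_0^2q_2(y)\le\Phi .
\]

\emph{Termination.} Each step increases $\|\chi\|_2^2$ by $h^2$. If $|h|<h_0$, then a new entry reaches $\pm1$ and never moves again. So there are at most $m/h_0^2+m\le2m/h_0^2$ steps, and at the end
\[
\|\Delta(\chi)\|_2<\sqrt{D/m}+2m\zeta/h_0^2=25601\sqrt{D/m}.
\]
The entries of $\chi$ sum to zero, and fewer than $m/4$ of them lie in $(-1,1)$. Hence more than $m/4$ equal $-1$. The walk is a martingale of bounded length, so $\EE\chi=0$.

\emph{Moments.} All expectations here are conditional on the previous steps. Since $y$ is supported on $\cI$ and $\EE\,yy^\ts\preceq(10/m)I$,
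\[
\EE\|h\Delta(y)v\|_2^2\le\frac{10h_0^2}m\sum_{i\in\cI}\|v_i\|_2^2\langle v_i,v\rangle^2\le\frac{400h_0^2D}{m^2}\,v^\ts Bv .
\]
Martingale increments are orthogonal, so summing over the steps gives the first moment bound. Next, convexity gives $\EE[e^{ha}\mid y]\le\cosh(h_0a)$ for every real $a$. By eqn.~\eqref{eq:forms}, the functional $y\mapsto\langle M,\Delta(y)\rangle$ has norm at most $40D\|M\|_F/m$ on $\cL$. Therefore
\[
\EE\,e^{h\langle M,\Delta(y)\rangle}\le\prod_{j=1}^k\cosh\frac{h_0\langle M,\Delta(f_j)\rangle}{\sqrt k}\le\exp\Bigl(\frac{8000h_0^2D^2}{m^3}\|M\|_F^2\Bigr).
\]
Multiplying over the steps gives the second bound.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:sampler}.}
Let $z_1,\dots,z_d$ be the columns of $Z$. Start with all indices active and all weights $w_i=1$. While the number $m$ of active indices exceeds $s$, run the following phase. Apply Lemma~\ref{lem:walk} to the active vectors $v_i=\sqrt{w_i}\,z_i$, with
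\[
\cL_0=\bigl\{y:\ u_i^\ts\Delta(y)u_j=0\ \text{ whenever }\tau_i\tau_j\ge40D^2/s\bigr\}.
\]
Since $\sum_{i,j}\tau_i\tau_j\le D^2$, there are at most $s/40<m/40$ such constraints. Replace $w_i$ by $(1+\chi_i)w_i$, and deactivate exactly $\lceil m/4\rceil$ indices with $\chi_i=-1$. At the end, let $S$ be the sample with weights $w_i$. A phase at most doubles a weight, and there are at most $\log_{4/3}d$ phases, so $w_i\le d^3$.

The matrix $E$ is the sum of the matrices $\Delta(\chi)$ over the phases, which gives eqn.~\eqref{eq:c3}. The values of $m$ are deterministic and exceed $s\ge160$, and each is at most $3/4$ of the previous one. Summing over the phases,
\[
\sum m^{-1/2}\le8s^{-1/2},\qquad\sum m^{-1}\le4s^{-1},\qquad\sum m^{-2}\le3s^{-2}.
\]
By the first sum and induction, the accumulated error never exceeds $\theta\le1/2$ in norm. Thus $B\preceq2I$ and $\tr B=d_\lambda$ in every phase, as Lemma~\ref{lem:walk} requires, and eqn.~\eqref{eq:c1} holds.

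The weights form a martingale, so $\EE B=ZZ^\ts$ in every phase, and the errors of different phases are orthogonal. The second sum gives $\EE\|Ev\|_2^2\le3200(D/s)\|Z^\ts v\|_2^2$, which implies eqn.~\eqref{eq:c2}.

The third sum gives $\EE\,e^{\langle M,E\rangle}\le e^{\omega^2\|M\|_F^2/2}$ with $\omega=\sqrt{96000}\,D/s$. Suppose $\|v\|_2=\|R\|_2=1$. For each unit vector $f\in\R^k$ we then have $\PP(v^\ts ERf>a)\le e^{-a^2/(2\omega^2)}$. A union bound over a $1/2$-net of the sphere, of size at most $5^k$, shows that
\[
\|v^\ts ER\|_2\le4\omega\sqrt{k+\ln(1/\delta)}
\]
with probability at least $1-\delta$. Since $4\omega\le\theta^2$, this proves eqn.~\eqref{eq:c4}.\qed

\end{document}
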